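# Symmetry Breaking without Diversity: Mode Collapse in Convolutional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity of diffusion models is attributed to a spontaneous symmetry breaking early in generation. We prove that a convolutional denoiser can destroy this diversity afterwards, even when it is trained to optimality and the sampler is integrated exactly. The data are any finite set of flat images, the denoiser is the Bayes-optimal function of a local weighted average, and the sampler is the probability-flow ODE. As the canvas grows and the noise is removed, the model generates the same image from nearly every seed, for all class weights outside a set of vanishing volume. With two classes the only exception is exact symmetry: a class holding 49.9% of the data is generated with probability tending to zero. The training loss per unit volume can meanwhile tend to zero. We also prove that the Gaussian late start of Raya and Ambrogioni brings the minority back, with explicit bounds on its probability.

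## 1 Introduction

Diffusion models are valued for covering all the modes of a dataset. Raya and Ambrogioni (2023) proposed an explanation. At a critical noise level the central fixed point of the generative dynamics becomes unstable, and the fluctuations present at that moment select the sample. They also observed that few-step deterministic samplers favor the dominant group in CelebA, and that starting from a moment-matched Gaussian reduces this bias.

Their theory assumes the exact score, which sees the whole image. A convolutional network sees a neighborhood, so distant regions break the symmetry separately. The same happens in a rapidly cooled magnet, where domains form first and then compete. Domain formation in diffusion models has been studied by Kamb and Ganguli (2025), Ambrogioni (2026) and Neogi and Iqbal (2026). This leaves open whether the classes selected in the critical window survive the competition that follows.

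In this paper we prove that, in the model described below, generically only one class survives. The collapse involves no estimation, optimization or discretization error. It occurs in every spatial dimension, for any number of classes, and without any symmetry between them. We then show, for two classes, that the single global Gaussian variable in the late start prevents it.

## 2 Preliminaries

**Data and canvas.** The canvas is a $d$-dimensional torus of side $rL$, where $d\ge1$, $r$ is the width of the network's filter and $1\le L\le\infty$. The case $L=\infty$ means $\mathbb R^d$. A data image is a constant function $Y$, equal to $y_j$ with probability $\pi_j>0$. The levels form a set $\mathcal Y=\{y_1<\dots<y_q\}\subset[-1,1]$ with $q\ge2$. For $\mathcal Y=\{\pm1\}$ this is the spatial version of the two-point example of Raya and Ambrogioni.

**Deterministic sampler.** After normalizing the noise, a corrupted image is $X_\tau=\tau Y+\xi$, where $\xi$ is white noise and $\tau^2$ is the signal-to-noise ratio. The probability-flow ODE, which is the continuous-time DDIM sampler (Song et al., 2021), reads
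$$\partial_\tau X=\hat Y(X,\tau),\qquad X_0=\xi .$$
On a finite canvas, the exact denoiser $\hat Y=\mathbb E[Y\mid X_\tau]$ produces class $j$ with probability $\pi_j$.

**Convolutional denoisers.** Let $k$ be a smooth, even, positive probability density on $\mathbb R^d$. We assume that $k$ decays exponentially, that each derivative of $k$ is bounded by a multiple of $k$, and that $\hat k>0$. An example is $k(x)\propto\prod_i\operatorname{sech}x_i$. The denoiser convolves its input with $r^{-d}k(\cdot/r)$ and applies the pointwise nonlinearity that minimizes the denoising loss. It is a Bayesian information-restricted model in the sense of Hunt et al. (2026).

We measure lengths in units of $r$. Write $K$ for convolution with $k$, and $k_L$ for the periodization of $k$. The normalized filter response to a corrupted image is $U=tY+G$, where
$$t=\tau r^{d/2}/\|k_L\|_2,\qquad G=K\xi/\|k_L\|_2 .$$
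The field $G$ is Gaussian with unit variance. The optimal denoiser is therefore the posterior mean
$$m=\sum_jp_jy_j,\qquad p_j\propto\pi_j\exp\big(t y_jU-t^2y_j^2/2\big),$$
and the sampler closes on the filter response:
$$\partial_tU=Km,\qquad U(0)=G. \tag{1}$$
The generated image is $m(t,\cdot)$. Large $t$ is reached either by running to low noise or by widening the filter.

By the I-MMSE identity (Guo et al., 2005), the training loss per unit volume is
$$\int_0^\infty\mathbb E(Y-m)^2\,d(\tau^2)=2H(\pi)\,\|k_L\|_2^2\,r^{-d}, \tag{2}$$
where $H$ is the Shannon entropy. It vanishes as $r\to\infty$, uniformly in $L$.

**Notation.** We write $t,L\to\infty$ for $\min(t,L)\to\infty$, with no relation between the two rates.

## 3 Theoretical analysis

### 3.1 A solvable example

Suppose for a moment that $Y$ is standard normal and $L=\infty$. Then $m=tU/(1+t^2)$, and Eq. (1) multiplies each Fourier mode by $(1+t^2)^{\hat k/2}$. Since $\hat k<1$ away from the origin,
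$$\operatorname{Var}m(t,0)=\frac{t^2}{1+t^2}\cdot\frac{\int\hat k^2(1+t^2)^{\hat k-1}}{\int\hat k^2}\longrightarrow0 .$$
The brightness of the samples loses all its variability, because neighboring regions average their choices.

Discrete classes should be more robust. Each class is an attractor, and a flat wall between two classes asymptotically favors neither side. Nevertheless, they collapse as well.

### 3.2 Extinction of the minority in the two-point model

**Theorem 1.** *Let $\mathcal Y=\{\pm1\}$, and give the class $-1$ any weight $p<1/2$. Then*
$$\mathbb E\,|m(t,0)-1|\to0\qquad\text{as }t,L\to\infty .$$

By stationarity, the expected fraction of the canvas occupied by the minority tends to zero. At $p=1/2$ that fraction is $1/2$ by symmetry. The map from the training frequency of a class to its generated frequency thus converges to a step function.

### 3.3 Mode collapse for arbitrary finite sets of levels

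Define the residual diversity
$$\operatorname{Div}(\pi;t,L)=\min_j\ \mathbb E\,|m(t,0)-y_j| .$$
The minimum is outside the expectation. Hence Div is small only if nearly all seeds produce nearly the same training image.

**Theorem 2.** *For every $\mathcal Y$ and every $d\ge1$,*
$$\int\operatorname{Div}(\pi;t,L)\,d\pi\to0\qquad\text{as }t,L\to\infty,$$
*where $d\pi$ is Lebesgue measure on the simplex of weights. More precisely, fix any $\pi$ and set $\pi^h_j\propto\pi_je^{hy_j}$. Then $\int_I\operatorname{Div}(\pi^h;t,L)\,dh\to0$ for every bounded interval $I$.*

Together with Eq. (2), this shows that a vanishing loss per unit volume does not guarantee even the correct one-point distribution. It does not contradict guarantees stated in terms of the total score error, which grows here like $L^d$.

### 3.4 Pixel grids and textured classes

Eq. (1) also describes richer data. Let the canvas be $\mathbb Z^d$, and let class $j$ be any stationary ergodic field with values in $[-1,1]$ and mean $y_j$. Use filter weights $k_v\propto k(v/r)$ summing to one, and put $t=\tau/(\sum_vk_v^2)^{1/2}$. As before, the denoiser is the conditional mean of a pixel given its filter response.

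**Proposition 3.** *For fixed $t$, the output of this model at the origin converges in law, as $r\to\infty$, to $m(t,0)$ with $L=\infty$. Theorems 1 and 2 therefore hold for it in the iterated limit $r\to\infty$, then $t\to\infty$.*

### 3.5 The mechanism

The proofs, given in the supplement, have three parts.

First, domains grow without bound. An energy identity shows that the dynamics slows down. If it came to rest with a positive density of walls, its sensitivity to the tilt $h$ would grow exponentially. This is impossible for most $h$, because the output is bounded and monotone in $h$.

Second, the sensitivity to $h$ controls the sensitivity to the seed. This step is delicate, because the weights enter only through Bayes' rule. Near a noise fluctuation of size $M$, their initial effect is only of order $1/M$. Gaussian concentration tolerates a loss of $o(M)$, but not of $M$. We gain the missing factor by showing that a large fluctuation either contains a sensitive wall or stays saturated for a long time.

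Third, when domains are large, no single region of the seed has much influence. Hypercontractivity then makes the output nearly independent of the seed.

## 4 Restoring diversity with a Gaussian late start

Return to $\mathcal Y=\{\pm1\}$ with minority weight $p<1/2$. Set
$$\mu=1-2p,\qquad \varsigma=2\sqrt{p(1-p)},\qquad h=\tfrac12\log\tfrac{1-p}{p}.$$
The Gaussian late start initializes the sampler at a time $t_0>0$ from the Gaussian with the mean and covariance of the corrupted data. Here this means
$$U(t_0)=G+t_0(\mu+\varsigma\zeta),$$
where $\zeta$ is one independent standard normal variable shared by the whole canvas.

**Theorem 4.** *Fix $t_0>0$, condition on $\zeta$, and let $t,L\to\infty$. Then $m(t,0)\to1$ in $L^1$ if $\mu+\varsigma\zeta>0$, and $m(t,0)\to-1$ in $L^1$ if $\mu+\varsigma\zeta<-h/t_0^2$. The probability of generating the minority is therefore asymptotically between*
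$$\Phi\big(-(\mu+h/t_0^2)/\varsigma\big)\quad\text{and}\quad\Phi(-\mu/\varsigma),$$
*where $\Phi$ is the standard normal distribution function.*

For large $t_0$, training weights $0.1$, $0.2$ and $0.3$ become approximately $0.09$, $0.23$ and $0.33$, where the exact start gives zero. Very rare classes remain under-represented. The repair comes from the covariance: matching only the mean amounts to $\zeta=0$, and the minority still disappears.

## 5 Related work

**Symmetry breaking in diffusion models.** The picture of Raya and Ambrogioni (2023) was developed into theories of speciation (Biroli et al., 2024) and critical windows (Li and Chen, 2024). These concern the exact score, for which class weights are preserved.

**Local denoisers.** The closest works study the balanced dataset $\{\pm1\}$ with a square patch. Kamb and Ganguli (2025) derived the optimal local score and its mosaic outputs. Ambrogioni (2026) analyzed the instability that seeds the domains, and Neogi and Iqbal (2026) described the early spread of correlations. Hu et al. (2025) and Liu et al. (2026) relate the failure of local denoising to a window of noise levels. Del Bono et al. (2026) note that a small score error can hide incorrect critical behavior. To our knowledge, the loss of entire classes through the late dynamics had not been established.

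**Coarsening.** For zero-temperature Ising dynamics, the majority is known to win when the initial bias is strong (Fontes et al., 2002), and the required bias vanishes as $d\to\infty$ (Morris, 2011). Gheissari and Sly (2026) prove phase ordering at low temperature in the plane, and record the case of arbitrarily weak bias as open. Theorem 1 is a statement of that kind for a different dynamics, and does not settle the Ising problem.

**Borrowed tools.** Using a spatial derivative to show that a nonconstant equilibrium is unstable goes back to Casten and Holland (1978) and Matano (1979). Our variance estimate follows the semigroup proof of Talagrand's (1994) inequality by Cordero-Erausquelin and Ledoux (2012). Using translations to make influences small is an idea of Benjamini et al. (2003).

## 6 Discussion and conclusions

In this convolutional model, symmetry breaking creates diversity locally, and the later dynamics removes it for generic class weights. Finer time steps cannot help, since the result concerns the exact flow. A small amount of global randomness does help.

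Our results concern a deterministic sampler and a single filter whose width does not change with the noise level. We do not treat stochastic samplers or compactly supported filters. On a pixel grid we obtain only the iterated limit of Proposition 3, and small filters may pin walls to the grid. We give no rate, and expect convergence to be slow, since walls move in logarithmic time.

## Broader Impact

A model can erase an under-represented group while having a very small training loss. Class frequencies should be checked directly when a model generates images much larger than its receptive field.

# Supplementary Material

**Outline**

- A.1: Sensitivity to the class weights
- A.2: An energy identity
- A.3: Domains grow without bound
- A.4: The weights control the seed
- A.5: The seed is forgotten
- A.6: Proofs of the main results

## A Mathematical derivations

Fix $\pi$ and a compact interval $I$, and run Eq. (1) with weights $\pi^h$, $h\in I$, using the same noise for all $h$. Constants $c,C>0$ depend on $k,\mathcal Y,\pi,I$ and on their subscripts, but not on $L$, $t$ or $h$. Fields on a torus are extended periodically. We write $B(x,R)$ for balls, $B_R=B(0,R)$, and $\Delta$ for the smallest gap in $\mathcal Y$.

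### A.1 Sensitivity to the class weights

Let $w=\sum_jp_j(y_j-m)^2\le1$ be the posterior variance. The partial derivatives of $m$ in $U$ and $h$ are $tw$ and $w$. Eq. (1) is thus an ODE for $U-G$ in the bounded continuous functions, with a smooth, Lipschitz, order-preserving right side. Its solution is unique, and is monotone and differentiable in $h$ and in bounded perturbations of $G$. With $P=\partial_hU$,
$$\partial_tP=K\big(w(1+tP)\big),\qquad \nabla m=tw\nabla U,\qquad\partial_t\nabla U=K(tw\nabla U). \tag{3}$$
For $t>0$ the field $P$ is positive and increasing in $t$. Since $|\nabla k|\le Ck$ and $|U-G|\le t$,
$$|\nabla\log P|\le C,\qquad\int_IP\,dh\le2t. \tag{4}$$

We use logarithmic time $s=\log t$, with a dot for $\partial_s$. Set $V=U/t$ and $z=t^{-1}\int_0^tm$, so that
$$V=Kz+G/t,\qquad\dot z=m-z,\qquad|z|\le1 .$$

The local size of the noise is
$$M(x)=\max\Big\{100,\ \sup_{x'}\Big[|G(x')|+|\nabla G(x')|-C_0\sqrt{\log(2+|x-x'|)}\Big]\Big\}.$$
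Take $C_0$ large. Gaussian concentration on unit cubes and a union bound give the first inequality below, and the triangle inequality gives the second:
$$\mathbb P(M(x)>a)\le Ce^{-ca^2},\qquad M(x')\le M(x)+C_0\sqrt{\log(2+|x-x'|)}. \tag{5}$$

Let $y^*(t,x)$ be a level nearest to $V(t,x)$. It maximizes the likelihood, so its posterior weight is at least $c$. Hence $w\ge c\sum_jp_j(y_j-y^*)^2\ge c\Delta|m-y^*|$. Now truncate $k$ at a large radius and integrate $\nabla m$ along segments to bound $|Km-m|$. For every $\varepsilon>0$ this gives a radius $R_\varepsilon$ such that
$$\int_{B(x,1)}|Km-y^*|\le\varepsilon+C_\varepsilon\int_{B(x,R_\varepsilon)}(w+|\nabla m|). \tag{6}$$

**Lemma A1.** *Let $\Omega=K[1/(1+|G|)]$. For $t\ge1$:*

*(a) $P(t,x)\ge c\,\Omega(x)\ge c'/M(x)$.*

*(b) $\displaystyle\int_0^t\!\int_{B(x,R)}(w+|\nabla m|)\le C_R\,(M(x)^2+\log t)\,P(t,x)$.*

*(c) If $\operatorname{dist}(V(t,x),\mathcal Y)\ge\beta$ and $t\ge C_\beta M(x)$, then $P(t,x)\ge c_\beta\,t/(M(x)^2+\log t)$.*

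*Proof.* (a) For $t\le1/(1+|G(x')|)$ we have $|tU(t,x')|\le2$, so $w(t,x')\ge c$. Integrate Eq. (3).

(b) We first show that
$$|\nabla U(t,x)|\le C(M(x)^2+\log t)P(t,x). \tag{7}$$
Choose $\alpha>0$ with $\int k(x)e^{\alpha|x|}dx<\infty$. We have $|\nabla U(1,x')|\le CM(x')$. Splitting according to whether $|x'-x|\le R'$, and using (a) and (5),
$$|\nabla U(1,x')|\le C\big(M(x)^2+\log(2+R')\big)P(1,x')+CM(x)e^{-\alpha R'/2}e^{\alpha|x'-x|}.$$
Both $P$ and $e^{Ct^2+\alpha|x'-x|}$ are supersolutions of the equation for $\nabla U$. Take $R'$ to be a large multiple of $t^2$. The second term then contributes at most $CM(x)\le CM(x)^2P(t,x)$ at $(t,x)$, which proves (7).

For $t'\le1$ we have $|\nabla m|\le CMw$. Together with (7) this gives
$$w+|\nabla m|\le C_R(M(x)^2+\log t)\,w(1+t'P)$$
on $B(x,R)$ at all times $t'\le t$. Since $k\ge c_R$ on $B_R$, Eq. (3) yields (b).

(c) On $B(x,1)$ we have $|\nabla V|\le C$, so $\int_{B(x,1)}\operatorname{dist}(U,t\mathcal Y)\ge c_\beta t$. On the other hand, Eq. (1) gives
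$$\operatorname{dist}(U,t\mathcal Y)\le|G|+\int_0^t|Km-y^*| .$$
Apply (6) with $\varepsilon=c_\beta/4$, and then (b). ∎

### A.2 An energy identity

All fields are stationary, and expectations are evaluated at the origin. Let $a,b\ge0$ be continuous Fourier multipliers such that $a$ vanishes at infinity and $b>0$ wherever $a>0$. Then $a\le\varepsilon+C_\varepsilon b$. By the spectral theorem, every stationary field $f$ with $|f|\le2$ satisfies
$$\mathbb E[f\,a(D)f]\le4\varepsilon+C_\varepsilon\,\mathbb E[f\,b(D)f]. \tag{8}$$

Define the nonnegative energy
$$\mathcal E(s)=\mathbb E[z(K-K^2)z]+\mathbb E\operatorname{dist}(V,\mathcal Y)^2 .$$
By (8), its first term is small if and only if $\mathbb E|\nabla Kz|^2$ is small.

**Lemma A2.** *For $s'\ge s\ge0$,*
$$\mathcal E(s')+2\int_s^{s'}\mathbb E[\dot zK\dot z]=\mathcal E(s)+O(e^{-s}).$$

*Proof.* Put $g_j=y_jV-y_j^2/2$ and $\Lambda(s,V)=t^{-2}\log\sum_j\pi_j^he^{t^2g_j}$. Up to $O(t^{-2})$, both $\Lambda$ and $\sum_jp_jg_j$ equal
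$$\max_jg_j=\tfrac12V^2-\tfrac12\operatorname{dist}(V,\mathcal Y)^2 .$$
Thus $\mathbb E[zKz]-2\mathbb E\Lambda=\mathcal E+O(1/t)$. Moreover $\partial_V\Lambda=m=z+\dot z$ and $\partial_s\Lambda=2\sum_jp_jg_j-2\Lambda=O(t^{-2})$. Since $\dot V=K\dot z-G/t$,
$$\frac d{ds}\big(\mathbb E[zKz]-2\mathbb E\Lambda\big)=-2\mathbb E[\dot zK\dot z]+O(1/t).$$
Integrate in $s$. ∎

### A.3 Domains grow without bound

**Proposition A3.** *As $t,L\to\infty$, we have $\int_I\mathcal E\,dh\to0$.*

*Proof.* In Steps 1–4 we take $L=\infty$.

*Step 1: a quiet window.* Let $S$ be large. By Lemma A2 there is a window $[s_0,s_0+S^{1/4}]\subset[S,2S]$ on which $\iint\mathbb E[\dot zK\dot z]\,dh\,ds\le CS^{-3/4}$. Draw $h$ uniformly from $I$ and $s$ uniformly from this window. Write $\bar{\mathbb E}$ for expectation over $(\xi,h,s)$. Limits in probability refer to this law, as $S\to\infty$.

By Cauchy–Schwarz, both $f=z(s)-z(s_0)$ and $f=m(s)-z(s_0)$ satisfy $\bar{\mathbb E}[fKf]\to0$. Let $\varphi$ be $k$ or a smooth compactly supported function. By (8), $\varphi*f$ and its gradient tend to zero in mean square. The second derivatives of $\varphi*f$ are bounded, so both also tend to zero uniformly on each fixed ball, in probability.

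*Step 2: the sensitivity cannot keep growing.* Let $\ell(s)=\log(P(t,0)/t)$. By (3),
$$\dot\ell\ge-1+\frac{K(t^2wP)(0)}{P(0)}. \tag{9}$$
Suppose that a weight $\gamma(\xi,h)\in[0,C]$ satisfies $e^{\ell(s_0)}\ge c\gamma/(M(0)^2+S)$, with constants independent of $S$. Then $\gamma\ell\ge-C\log(M(0)^2+S)$ at the start of the window, and $\gamma\ell\le CP/t$ at its end. By (4) and (5),
$$\bar{\mathbb E}[\gamma\dot\ell]\le CS^{-1/4}\log S\to0. \tag{10}$$

*Step 3: walls disappear.* Fix $\beta>0$. We will choose $\varepsilon$, $\delta$ and $R$, in this order, depending only on $\beta$. Let $\rho$ be an even mollifier of radius $\delta$, and set
$$n=|\nabla\rho*z(s_0)|\le C/\delta,\qquad a=\varepsilon+|\nabla Kz(s_0)|,\qquad g=Kn-|K\nabla\rho*z(s_0)| .$$
Let $I_\beta=\{h\in I:\mathbb En\ge\beta\}$.

For a suitable unit vector $e$, $g(0)$ is the integral against $k$ of the nonnegative function $n-e\cdot\nabla\rho*z(s_0)$. Let $\chi$ be the self-convolution of the uniform density on $B_{2d/\beta}$. Then $k\ge c_\beta\chi$ and $\|\nabla\chi\|_1\le\beta/2$, so $g\ge c_\beta(\chi*n-\beta/2)$. Also $\mathbb E[n\,(\chi*n)]\ge(\mathbb En)^2$. Consequently
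$$\mathbb E[ng]\ge\kappa\,\mathbb En\qquad(h\in I_\beta), \tag{11}$$
where $\kappa>0$ depends on $\beta$ but not on $\varepsilon$ or $\delta$.

By Step 1, with probability tending to one, $|\nabla V(s)|\le a$ on $B_{R+1}$. On that event $t^2w\ge|\nabla m|/a$ there. The function $\log(kP/a)$ is $(C/\varepsilon)$-Lipschitz, and $|\nabla\rho*m|\le\rho*|\nabla m|$. Eq. (9) and Step 1 therefore give
$$\dot\ell\ge-1+e^{-C\delta/\varepsilon}\int_{B_R}k(x)\frac{P(x)}{P(0)}\frac{n(x)}{a(x)}\,dx-o(1).$$
The error is bounded and tends to zero in probability. Off the good event we use $\dot\ell\ge-1$ and the boundedness of the integral.

Multiply by $n(0)a(0)$ and average over $\xi$. The integrand becomes $k(x)\mathbb E[n(0)n(x)Q]$, where $Q=a(0)P(x)/(a(x)P(0))$. By stationarity, the term at $-x$ has $1/Q$ in place of $Q$. Since $Q+1/Q\ge2$, we obtain a lower bound by dropping $Q$. We also have
$$\mathbb E[na]\le\mathbb E[nKn]-\mathbb E[ng]+(\varepsilon+C\delta)\mathbb En,\qquad\mathbb E[nKn]\le\mathbb E[ng]+C\,\mathbb En .$$
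Up to the error term, it follows that
$$\mathbb E[na\dot\ell]\ge\Big(1-\frac{C\delta}{\varepsilon}\Big)\mathbb E[ng]-\Big(\varepsilon+\frac{C\delta}{\varepsilon}+\frac C\delta\int_{|x|>R}k\Big)\mathbb En .$$
By (11) we can choose $\varepsilon$, $\delta\le\beta$ and $R$ so that the right side is at least $\kappa\beta/2$ on $I_\beta$.

Lemma A1(b) gives $n(0)\le C_\delta(M(0)^2+S)e^{\ell(s_0)}$. Hence (10) applies to $\gamma=n(0)a(0)\mathbf 1_{I_\beta}(h)$, and $|I_\beta|\to0$. Outside $I_\beta$ we have $\mathbb E|\nabla Kz(s_0)|\le\mathbb En+C\delta\le C\beta$. Since $\beta$ was arbitrary, $\bar{\mathbb E}|\nabla Kz(s_0)|\to0$.

*Step 4: plateaus between levels disappear.* Let $\gamma$ be the indicator that $\operatorname{dist}(V(s_0,0),\mathcal Y)\ge\beta$ and $e^{s_0}\ge C_\beta M(0)$. By Lemma A1(c), Eq. (10) applies to this weight.

Fix $R$ and $\varepsilon$. By Steps 1 and 3, with probability tending to one,
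$$|\nabla V(s)|\le\varepsilon\ \text{ on }B_R,\qquad|Km(s)-V(s_0,0)|\le\beta/2\ \text{ on }B_1 .$$
If also $\gamma=1$, then (6) gives $\int_{B_R}(w+|\nabla m|)\ge c_\beta$, for an $R$ depending only on $\beta$. On $B_R$ we have $w+|\nabla m|\le(t^{-2}+\varepsilon)t^2w$. For small $\varepsilon$, Eqs. (4) and (9) then give $\dot\ell\ge1$. Since $\dot\ell\ge-1$ always, (10) forces $\bar{\mathbb E}\gamma\to0$.

Steps 3 and 4 together show that $\int_I\mathcal E(s_0)\,dh\to0$.

*Step 5: later times and finite canvases.* Couple the noises so that they agree on $[-L/2,L/2]^d$. Then $G_L(x)\to G_\infty(x)$ in $L^2$. By Fatou's lemma, the bounded function $e(t,x)=\limsup_L\mathbb E|m_L(t,x)-m_\infty(t,x)|$ satisfies
$$e(t,x)\le t\int_0^tKe(t',x)\,dt'. \tag{12}$$
Gronwall's inequality gives $e=0$. The energy at a fixed time therefore converges as $L\to\infty$. Choose a large $s_0$ at which $\int_I\mathcal E\,dh$ is small for $L=\infty$. It is then small for all large $L$, and Lemma A2 keeps it small at all later times. ∎

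### A.4 The weights control the seed

Set
$$\eta=\frac1{10d},\qquad W=\frac M{(\log M)^\eta}.$$
Call $x$ *active* at time $t$ if $V(t,x)$ is within $\Delta/4$ of one of the midpoints $b_j=(y_{j-1}+y_j)/2$. At an inactive point, $w\le Ce^{-ct^2}$.

**Lemma A4.** *There is a constant $M_1$ with the following property. If $M(x)\ge M_1$ and $\Omega(x)<1/W(x)$, then $x$ is inactive for $W(x)\le t\le M(x)\log^4M(x)$.*

*Proof.* Take $x=0$, and write $M=M(0)$, $W=W(0)$, $\lambda=\log M$. Here $o(1)$ refers to $M\to\infty$. Let $R=\varepsilon\log\lambda$, with $\varepsilon$ a constant so small that $k\ge\lambda^{-\eta}$ on $B_R$. On this ball $|\nabla G|\le2M$, and the hypothesis gives
$$\int_{B_R}\frac{dx}{1+|G|}\le\frac{\lambda^{2\eta}}M .$$

*The noise has essentially one sign.* The subset of $B_R$ where $|G|\le M/\lambda$ has volume at most $2\lambda^{2\eta-1}$. The function $f=\operatorname{sign}(G)\log(1+|G|)$ satisfies $\int_{B_R}|\nabla f|\le2\lambda^{2\eta}$. By the Poincaré inequality, $\int_{B_R}|f-\bar f|\le CR\lambda^{2\eta}$, where $\bar f$ is the mean of $f$.

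After reflecting $\mathcal Y$ and $G$ if necessary, assume $\bar f\ge0$. Since $f\le-\lambda/2$ wherever $G<-M/\lambda$, the set
$$E=\{x\in B_R:G(x)\le M/\lambda\}$$
has volume at most $\lambda^{3\eta-1}$. Some point outside $E$ lies within distance $C\lambda^{(3\eta-1)/d}$ of the origin. As $(1-3\eta)/d>\eta$, we get $G(0)\ge-o(W)$.

*A slowly shrinking barrier.* Put $t_1=M/(2\lambda)$ and $v=\varepsilon/24$. For $2\le j\le q$ let
$$R_j(t)=R\Big(1-\frac j{2q}\Big)-v\log_+(t/t_1).$$
These radii are at least $R/4$ for $t\le M\lambda^4$. We claim that, throughout this time range,
$$U(t,x)\ge tb_j+t_1\qquad\text{for }x\in B_{R_j(t)}\setminus E,\quad2\le j\le q. \tag{13}$$

Since $G>2t_1$ on $B_R\setminus E$, this holds for $t\le1$. The function $U-tb_j$ is 2-Lipschitz in time, and the balls shrink. It therefore suffices to derive (13) at time $t$ from the same inequality with $t_1/2$ in place of $t_1$ at all times $t'\le t$.

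Under that assumption, $m(t')\ge y_j-o(1)$ on $B_{R_j(t')}\setminus E$ for $1\le t'\le t$. Let $x\in B_{R_j(t)}$. Then $m(t')\ge y_{j-1}-o(1)$ on $B(x,R/2q)\setminus E$. Up to $k$-mass $o(1)$, the ball $B_{R_j(t')}$ contains a half-space extending a distance $\min\{R_j(t')-R_j(t),1\}$ beyond $x$. Since $k$ is even and positive, and $|E|=o(1)$,
$$Km(t',x)\ge b_j+c\min\{R_j(t')-R_j(t),1\}-o(1).$$
If $t\ge2t_1$, the difference of radii is at least $v\log2$ for all $t'\le t/2$. For $x\notin E$, integration gives
$$U(t,x)-tb_j\ge2t_1-2-o(t)+c\,t\,\mathbf 1\{t\ge2t_1\}\ge t_1 .$$
This proves (13).

The case $j=q$ gives $Km(t,0)\ge y_q-o(1)$ for $1\le t\le M\lambda^4$. Since $G(0)\ge-o(W)$, we conclude that $V(t,0)\ge y_q-o(1)$ for $W\le t\le M\lambda^4$. The origin is therefore inactive. ∎

Let $\mathcal R[\psi]$ be the derivative of $U-G$ when $G$ is perturbed in a bounded direction $\psi$. It is linear and positive in $\psi$, and solves
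$$\partial_t\mathcal R=K\big(tw(\psi+\mathcal R)\big),\qquad\mathcal R(0)=0 .$$

**Proposition A5.** *At all times and places, $\mathcal R[1/W]\le CP$.*

*Proof.* For a large constant $A_0$, define the bounded increasing function
$$A(t)=A_0\Big(1+\int_0^t\frac{dt'}{(2+t')\log^2(2+t')}\Big).$$
We claim that at each $(t,x)$, either $x$ is inactive and $t\ge W(x)$, or
$$\frac1{W(x)}\le\frac{A(t)}t+\int_0^tP(t',x)\,dA(t'). \tag{14}$$

If $t\le W$, the first term suffices. Now suppose $t>W$, so that $t>2$. If $\Omega\ge1/W$ or $M\le M_1$, the integral over $[1,2]$ suffices by Lemma A1(a).

In the remaining case, Lemma A4 shows that an active point has $t\ge M\log^4M$. Since $|\dot V|\le1+|V|$, we then have $\operatorname{dist}(V,\mathcal Y)\ge\Delta/8$ throughout an interval $[(1-c)t,t]$. By Lemma A1(c),
$$\int_0^tP\,dA\ge\frac{cA_0\,t}{(M^2+\log t)\log^2t}\ge\frac{cA_0\log^2M}M\ge\frac1W .$$
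The middle inequality follows by treating $t\le M^3$ and $t>M^3$ separately. This proves the claim.

Where (14) fails, we have $t\ge W\ge(\log M)^\eta$ and $w\le Ce^{-ct^2}$. Hence $tw/W\le Ct^2e^{-ct^2}/(1+|G|)$ there. By Lemma A1(a), these points contribute at most $N'(t)P$ to $K(tw/W)$, where $N(t)=C\int_0^tu^2e^{-cu^2}du$ is bounded.

Set $Z=(A+N)P-\int_0^tP\,dA$. By (3) and (14),
$$\partial_tZ-K(twZ)\ge K\Big(w\Big[A+t\int_0^tP\,dA\Big]\Big)+N'P\ge K(tw/W).$$
Comparison gives $\mathcal R[1/W]\le Z\le CP$. ∎

### A.5 The seed is forgotten

We use three standard facts about white noise (see Bogachev, 1998). Let $T_u$ be the Ornstein–Uhlenbeck semigroup.

- A bounded functional $F$ that is Lipschitz along $L^2$ shifts of the noise has a square-integrable Malliavin derivative $D_xF$, given by its directional derivatives.
- The first Wiener chaos of $F$ has kernel $\mathbb ED_xF$, and
$$\operatorname{Var}F=2\int_0^\infty e^{-2u}\int\|T_uD_xF\|_2^2\,dx\,du. \tag{15}$$
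- Nelson's hypercontractive inequality states that $\|T_uf\|_2\le\|f\|_{1+e^{-2u}}$.

**Proposition A6.** *For every interval $J\subset I$, the variable $F=\int_JKz(t,0)\,dh$ satisfies $\operatorname{Var}F\to0$ as $t,L\to\infty$.*

*Proof.* For fixed $t$, the functional $F$ is bounded and Lipschitz along $L^2$ shifts, with
$$D_xF=\frac1{t\|k_L\|_2}\int_J\mathcal R[k_L(\cdot-x)](t,0)\,dh\ge0 .$$
By (5), $K(1/W)\le C/W$. Proposition A5 and (4) then give
$$\int\frac{D_xF}{W(x)}\,dx\le C. \tag{16}$$
Both $D_xF$ and $W(x)$ vary by at most a constant factor on unit balls. Hence also $D_xF\le CW(x)$.

*Influences are small.* Put $\iota(x)=\mathbb ED_xF$, so that $\|\iota\|_2^2\le\operatorname{Var}F\le C$. Let $F_e$ be the functional $F$ evaluated at a fixed point $e$ instead of the origin. Its first chaos has kernel $\iota(\cdot-e)$. By Proposition A3,
$$\|\iota-\iota(\cdot-e)\|_2^2\le\mathbb E(F-F_e)^2\le C|e|^2\int_I\mathbb E|\nabla Kz|^2\,dh\to0 .$$
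Suppose that $\sup\iota\ge\beta$ along a sequence. Then $\iota$ has $L^2$ norm at least $c\beta$ on some unit ball. Eventually it has norm at least $c\beta/2$ on any fixed number of disjoint translates of that ball. This contradicts $\|\iota\|_2\le C$, so $\sup\iota\to0$.

*Hypercontractivity.* Let $b=b(x)=\mathbb E[D_xF/W(x)]\le\iota(x)$. By (16), $\int b\le C$. By (5),
$$\mathbb P(W>a)\le C\exp\big(-ca^2(\log a)^{2\eta}\big)\qquad(a\ge2).$$
We can therefore choose $a_b$ such that $\mathbb E[W^2;W>a_b]\le b^2$ and $a_b^2=o(\log(1/b))$ as $b\to0$. This is where the gain of $W$ over $M$ is needed.

Split $D_xF$ according to whether $W(x)\le a_b$. Since $0\le D_xF/W\le C$ and $2/(1+e^{-2u})=1+\tanh u$, Nelson's inequality gives
$$\|T_uD_xF\|_2^2\le Ca_b^2\,b^{1+\tanh u}+Cb^2 .$$
Inserting this in (15),
$$\operatorname{Var}F\le C\int b\,\Big(\frac{a_b^2}{\log(1/b)}+b\Big)dx\to0 .\qquad∎$$

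### A.6 Proofs of the main results

**Proof of Theorem 2.** Write $f(h)=Kz(t,0)$, a nondecreasing function with values in $[-1,1]$. For $\delta>0$ we have $f(h)\le\delta^{-1}\int_h^{h+\delta}f$. Proposition A6, applied on a slightly larger interval, gives
$$\mathbb E|f(h)-\mathbb Ef(h)|=2\,\mathbb E\big(f(h)-\mathbb Ef(h)\big)_+\le2\,\mathbb E[f(h+\delta)-f(h)]+o(1).$$
The first term on the right integrates over $I$ to at most $4\delta$. Hence $\int_I\mathbb E|V-\mathbb EV|\,dh\to0$. Moreover,
$$\min_j\mathbb E|V-y_j|\le2\,\mathbb E|V-\mathbb EV|+\mathbb E\operatorname{dist}(V,\mathcal Y),$$
and the integral of the last term vanishes by Proposition A3. Since $|m-y_j|\le C|V-y_j|+Ce^{-ct^2}$, the statement about tilts follows.

In the coordinates $\log(\pi_j/\pi_1)$, tilting is translation along a fixed nonzero vector. Fubini's theorem and dominated convergence give the statement on the simplex. ∎

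**Proof of Theorem 1.** Take $\pi=(\frac12,\frac12)$, so that the given weights correspond to $h=\frac12\log\frac{1-p}p>0$. The mean $\mathbb EV$ is an odd, nondecreasing function of the tilt, and so is nonnegative on $(0,h)$. By the preceding proof, its distance from $\{\pm1\}$ tends to zero in measure on that interval. Monotonicity forces $\mathbb EV\to1$ at $h$. Since $V\le1+|G|/t$, both $V$ and $m$ tend to $1$ in $L^1$. ∎

**Proof of Proposition 3.** Let $\bar Y=\sum_vk_vY_v$. At filter response $u$, the denoiser equals
$$\mathbb E\big[Y_0\,e^{tu\bar Y-t^2\bar Y^2/2}\big]\big/\,\mathbb E\big[e^{tu\bar Y-t^2\bar Y^2/2}\big].$$
It is bounded by one and $t$-Lipschitz in $u$. The weights $k_v$ are asymptotically translation invariant, so the mean ergodic theorem gives $\bar Y\to y_j$ in $L^2$ within class $j$. The denoiser therefore converges locally uniformly to that of Section 2.

Identify pixels with cubes of side $1/r$, and obtain the pixel noise by integrating $\xi$ over these cubes and normalizing. The resulting piecewise constant filter converges to $k$ in $L^1\cap L^2$. In particular, the initial filter response converges to $G(x)$ in $L^2$. The limiting mean difference between the two outputs then satisfies (12), and hence vanishes. ∎

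**Proof of Theorem 4.** First take equal weights and $U(t_0)=G+a$. We repeat the argument with $a\in I$ in place of $h$. Set $m=w=0$ and $U=G+a$ before $t_0$, and let $P=\partial_aU$. Constants may now depend on $t_0$. Then
$$P\ge1,\qquad\partial_tP=K(twP)\ge cK\big(w(1+tP)\big),\qquad|\nabla\log P|\le C,\qquad\int_IP\,da\le2t+|I| .$$
These are the properties of $P$ used in Lemma A1 and Proposition A3. In Lemma A1(c), the shift and the times before $t_0$ add only a constant. Lemma A2 holds after $t_0$, with $G+a$ in place of $G$. Proposition A5 is immediate, because $\mathcal R[1/W]\le\mathcal R[1]=P-1$. Proposition A6 and the proofs of Theorems 2 and 1 therefore apply. They give $V\to\operatorname{sign}(a)$ in $L^1$ for every $a\ne0$.

Now restore the weights, so that $m=\tanh(h+tU)$, and let $a=t_0(\mu+\varsigma\zeta)$. If $a>0$, the solution lies above the equal-weight solution with the same start, so $V\to1$.

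If $a<-h/t_0$, set $\tilde U=U+h/t_0$. For $t\ge t_0$ we have $\partial_t\tilde U\le K\tanh(t\tilde U)$. Thus $\tilde U$ lies below the equal-weight solution with the negative shift $a+h/t_0$, so $V\to-1$.

In both cases $m$ has the same limit as $V$. Integrating over $\zeta$ gives the two bounds. ∎
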